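# Universality of Variational Team Games

Claude

*Autonomous unpublished manuscript*

## Abstract

In the variational approach to stochastic games, an agent draws a prediction of the others' actions from an opponent model and plays a softmax response to it. We ask what a common reward implies about the behavior of such agents. With two agents, it implies convergence to the marginals of a Gibbs distribution. We prove that with three or more agents it imposes no restriction. The learning dynamics of every finite general-sum game occur exactly, on a globally and exponentially attracting invariant set, in a common-reward game. Consequently three cooperating agents can trace the Lorenz attractor, and variational policy gradient with empirical opponent models can fail to converge with probability one. When each of $N$ agents responds to $k$ predictions, a common reward guarantees convergence if and only if $k(N-1)=1$, even for pairwise rewards. An approximate Nash guarantee returns when $k$ is large compared with the logarithm of the number of actions, and this order is optimal.

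## CCS Concepts

• **Computing methodologies** → **Multi-agent reinforcement learning**.

## Keywords

Variational Inference, Team Games, Opponent Modeling, Sampling Dynamics, Universality

## 1 Introduction

Shared objectives have long been a source of convergence guarantees for learning in games. Fictitious play, logit dynamics and independent natural policy gradient all approach equilibrium when the agents have a common reward [10, 7, 6]. The reason is the same in each case: the reward, possibly with an entropy term, serves as a Lyapunov function.

Control as inference [9] leads to a different kind of agent. In the framework of Zhao and Zhang [19], which extends that of Tian et al. [18], agent $i$ holds an opponent model $\rho$ and a conditional policy $\pi_i(a_i\mid a_{-i})$. Since moves are simultaneous, it draws a prediction $\hat a_{-i}\sim\rho$ and acts as though the prediction were correct. Theorem 5.8 of [19] states that the resulting algorithm, variational policy gradient (VPG), converges in Markov potential games. The method of opponent modeling is left free.

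However, these agents average after applying the softmax, whereas the classical Lyapunov argument averages before. One could still expect a common reward to leave some trace, such as a corrected free energy. In this paper, we ask which behaviors a common reward actually rules out. For three or more agents it rules out none.

We obtain four results.

- We show that every finite general-sum game with at least three agents is emulated exactly by a team game. The emulation attracts all initial conditions, for all step sizes. The reward that the team collects can be prescribed separately from its behavior.
- We realize every inward-pointing polynomial flow in a three-agent team game. We also give a team game in which VPG with empirical opponent models almost surely does not converge.
- We determine all pairs $(N,k)$ for which a common reward guarantees convergence. The only one is $(2,1)$, and the counterexamples need only pairwise rewards.
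- We show that, with $A$ actions per agent, order $\log A$ predictions are necessary and sufficient to keep the average Nash gap below a small fraction of a large reward range.

All our games have one state, so they are Markov potential games of the simplest kind.

## 2 Related works

Responses to finite samples were studied by Osborne and Rubinstein [13] and by Oyama, Sandholm and Tercieux [14]. The closest model is Osawa's sampling logit dynamic [12], of which our flow is the $N$-population version. For one population, Osawa proves global stability with one sample, and with two samples when there are two actions. He also develops an expansion for large samples. In team games, sampled fictitious play approaches equilibrium when the sample size grows with time [8]. We describe what team games can do at a fixed sample size.

The same response map appears in approximate inference as the factorized neighbors algorithm [17], and in physics as hard-spin mean-field theory [11]. Rosen-Zvi, Jordan and Yuille [17] observed occasional oscillations of the undamped iteration numerically. Our results show that even its continuous-time limit has no strict Lyapunov function on some pairwise model with three nodes.

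Smale [20] placed arbitrary dynamics on an attracting simplex of a competitive system, and our main theorem has the same form. Andrade, Frongillo and Piliouras [2] approximated arbitrary systems by replicator dynamics in general matrix games. Chaos is also known in potential games, where it is caused by large step sizes [15, 5]. Our embedding is exact, uses a common reward, and persists in continuous time.

We borrow several tools. The inner-product estimate is the one behind two-source extractors and the expander mixing lemma [4, 1]. Encoding polynomial equations by pairwise encounters is familiar from population protocols [3]. Avoidance of unstable points is due to Pemantle [16].

## 3 Preliminaries

### 3.1 Team game

A one-state stochastic game has $N\ge2$ agents, finite action sets $\mathcal A_i$ and rewards $r^i(a)$. Rewards extend multilinearly to $X=\prod_i\Delta(\mathcal A_i)$. In a *team game*, all rewards equal one function $\Phi$. The reward is *pairwise* if $\Phi(a)=\sum_i\phi_i(a_i)+\sum_{i<j}\phi_{ij}(a_i,a_j)$. The Nash gap of $\rho\in X$ is
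$$\mathrm{Gap}(\rho)=\max_i\max_{a_i}\Phi(a_i,\rho_{-i})-\Phi(\rho).$$
We write $\|\cdot\|$ for the $\ell_1$ norm, maximized over agents for profiles. The norm $\|\cdot\|_2$ and all densities refer to uniform probability measures.

### 3.2 Variational policy gradient

VPG updates the conditional policy by $\pi_i\leftarrow\pi_i^{1-\eta}\exp(\eta Q^i)$ and normalizes, where $\eta\in(0,1]$ is a rescaled learning rate [19, Eq. (4)]. With one state, $Q^i(a)-r^i(a)$ does not depend on $a_i$. The update therefore converges geometrically to its fixed point $\pi_i(\cdot\mid a_{-i})=\mathrm{softmax}\,r^i(\cdot,a_{-i})$, whatever the opponent model. We take this as the conditional policy throughout.

Let $\rho_j$ be the model of agent $j$ held by the others. The policy that agent $i$ executes is
$$F_i(\rho)=\mathbb E\Big[\mathrm{softmax}\Big(\frac1k\sum_{s=1}^k r^i(\cdot,a^s_{-i})\Big)\Big],\qquad a_j^s\sim\rho_j\text{ independently}.\tag{1}$$
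Algorithm 1 of [19] is the case $k=1$, which we assume unless stated otherwise. We write $F^r$ to display the rewards. A *rest point* is a solution of $F(\rho)=\rho$.

We consider three ways to update the opponent model:
$$\rho^{t+1}=\rho^t+\alpha_t(F(\rho^t)-\rho^t),\qquad \alpha_t\in(0,1],\quad\textstyle\sum_t\alpha_t=\infty;\tag{2}$$
$$\dot\rho=F(\rho)-\rho;\tag{3}$$
$$\rho_i^{t+1}=\rho_i^t+\tfrac1{t+1}(\mathbf 1_{a_i^t}-\rho_i^t),\qquad a_i^t\sim F_i(\rho^t)\text{ independently},\quad t\ge1.\tag{4}$$
Rule (4) uses the empirical frequencies of observed actions. A *trajectory* is a solution of (2) or (3), and its clock $\tau$ is $\sum_{s<t}\alpha_s$ or $t$, respectively. We will repeatedly use the following fact.

**(A)** On a trajectory, $\rho^t$ is a mixture of values of $F$ and of the initial model, and the initial model has weight at most $e^{-\tau}$.

## 4 Variational Team Game: Theory

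In this section, we prove that team games emulate general-sum games. We first record the case of two agents, which is the standard Gibbs sampler argument (compare [12]).

**Proposition 4.1.** *In a team game with $N=2$ and $k=1$, every trajectory converges to the marginals of the distribution proportional to $e^\Phi$.*

*Proof.* The policies $\pi_1,\pi_2$ are the conditionals of this distribution, so its marginals form a rest point. Each $F_i$ is a strictly positive stochastic matrix applied to $\rho_{-i}$. Hence $F$ is a contraction. □

**Definition 4.2.** A *labeled extension* of action sets $\mathcal B_i$ has action sets $\mathcal A_i=\mathcal B_i\times\mathcal L_i$. We call $b_i$ the *base action* and $\ell_i$ the *label* of $(b_i,\ell_i)$. Let $Y=\prod_i\Delta(\mathcal B_i)$. For $\rho\in X$, let $\bar\rho\in Y$ be its base marginals. For $y\in Y$, let $\iota(y)\in X$ attach independent uniform labels.

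**Theorem 4.3.** *Let $N\ge3$, $h>0$ and $\epsilon\in(0,1)$. There is a finite label set $\mathcal L$, depending only on $N,h,\epsilon$, with the following property. For all finite sets $\mathcal B_i$ and all functions $u^1,\dots,u^N,W:\prod_i\mathcal B_i\to[-h,h]$, some common reward $\Phi$ on the action sets $\mathcal B_i\times\mathcal L$ satisfies:*

1. *$F^\Phi\circ\iota=\iota\circ F^u$.*
2. *Every trajectory has $\|\rho^t-\iota(\bar\rho^t)\|=O(e^{-(1-\epsilon)\tau})$.*
3. *$|\Phi((b_i,\ell_i),\iota(y)_{-i})-W(b_i,y_{-i})|\le\epsilon$ for all $i,b_i,\ell_i,y$.*

Thus the team behaves as if its members had the conflicting rewards $u^i$, while in expectation it is paid the unrelated reward $W$. Its rest points and periodic orbits are exactly the images under $\iota$ of those of $u$.

The construction adds one bonus for each agent to the common reward. An agent can always unlock its own bonus against its prediction. Unlocking another agent's bonus also requires a match between two predicted actions, which it cannot influence. Matches are defined by the following graph.

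**Lemma 4.4.** *Let $q$ be prime and $n\ge2$. Let $V$ be the set of one-dimensional subspaces of $\mathbb F_q^n$, and write $x\sim x'$ if they are orthogonal.*

1. *Every point is adjacent to the same fraction $\theta\in[1/(2q),1/q]$ of $V$.*
2. *The common neighbors of any $k<n$ points form a fraction at least $1/(2q^k)$ of $V$.*
3. *For independent uniform $x,x'$ and real functions $f,g$,*
$$\big|\mathbb E[(\mathbf 1[x\sim x']-\theta)f(x)g(x')]\big|\le q^{-n/2}\|f\|_2\|g\|_2.$$

*Proof.* A subspace of codimension $j$ contains a fraction $(q^{n-j}-1)/(q^n-1)$ of $V$, which gives the first two claims. The square of the adjacency matrix is $q^{n-2}I$ plus a constant matrix. So the adjacency matrix has norm $q^{n/2-1}$ on functions of mean zero. Divide by $|V|\ge q^{n-1}$. □

We take $\mathcal L=V^{2(N-1)}$. For each ordered pair $i\ne j$, agent $i$ holds a coordinate $x_{ij}$ and agent $j$ holds a coordinate $x'_{ij}$. Define
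$$e_{ij}=\mathbf 1[x_{ij}\sim x'_{ij}],\qquad S_i=\prod_{j\ne i}e_{ij},\qquad C_{ji}=\prod_{l\ne i,j}e_{jl}.\tag{5}$$
Then $S_j=e_{ji}C_{ji}$, and $C_{ji}$ does not depend on the action of agent $i$. The product defining $C_{ji}$ is nonempty because $N\ge3$. Distinct bits $e_{ij}$ use disjoint coordinates.

*Proof of Theorem 4.3.* Put $H=e^{2h}$ and $D=4H^2(1+N(2q)^N)$. Choose the prime $q$, and then $n$, so that
$$q\ge8NH^3,\qquad Nq^{-2}\log D\le\epsilon,\qquad N3^{N(N-1)}(2D)^{N-1}q^{-n/2}\le\epsilon.\tag{6}$$

**Step 1: a family of rewards.** Write $\langle\cdot\rangle_i$ for the uniform average over $b_i$. Let $\mathcal P$ be the compact convex set of tuples $P=(P_i)$ of functions $P_i(b)\in[1/(2H),2H]$ with $\langle P_i\rangle_i=1$. For $P\in\mathcal P$, define $\Phi$ by
$$e^{\Phi}=e^{W(b)}+\theta^{-N}\sum_iS_iP_i(b).$$
The ratio of any two values of $e^\Phi$ is at most $D$. So the density $p_i(a)$ of $\pi_i(\cdot\mid a_{-i})$ is at most $D$.

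When the label of agent $i$ is uniform, the bits involving that agent are independent Bernoulli$(\theta)$ variables. Averaging $\theta e^\Phi$ over this label therefore gives
$$w_i=P_i+\theta e^W+\theta^{2-N}\sum_{j\ne i}C_{ji}P_j.$$
In particular, $p_i=\theta e^\Phi/\langle w_i\rangle_i$ depends only on $b$ and the bits.

**Step 2: exactness.** Fix the label of agent $i$ and let the other labels be uniform. All bits are then independent Bernoulli$(\theta)$ variables, whichever label was fixed. Hence $F_i^\Phi(\iota(y))$ has density
$$\sum_{b_{-i}}y_{-i}(b_{-i})\,T_i(P)(b),\qquad T_i(P)=\mathbb E\big[w_i/\langle w_i\rangle_i\big],$$
where the expectation is over the bits. Claim 1 will follow if $T_i(P)$ equals $K_i:=e^{u^i}/\langle e^{u^i}\rangle_i$, which takes values in $[1/H,H]$.

The function $w_i$ is a nonnegative combination of functions with values in $[1/(2H),2H]$, so $0\le w_i/\langle w_i\rangle_i\le4H^2$. If all $C_{ji}$ vanish, then
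$$|w_i/\langle w_i\rangle_i-P_i|\le\theta\,|e^W-P_i\langle e^W\rangle_i|\le4H^2\theta.$$
Some $C_{ji}$ is nonzero with probability at most $(N-1)\theta$. Therefore
$$|T_i(P)-P_i|\le4NH^2\theta\le1/(2H).$$
Since $\langle T_i(P)\rangle_i=1$, the continuous map $P\mapsto K+P-T(P)$ sends $\mathcal P$ into itself. Brouwer's theorem gives a $P$ with $T(P)=K$. We fix this $P$.

**Step 3: attraction.** Suppose that every $\rho_j$ has density $\xi_j\le2D$. Let $\Pi$ be the orthogonal projection that averages over labels, and put $\delta_j=\xi_j-\Pi\xi_j$. We claim that, as densities,
$$\|F_i(\rho)-F_i(\iota(\bar\rho))\|_2\le\epsilon\max_j\|\delta_j\|_2.\tag{7}$$

Test the difference against a function $\varphi(a_i)$ with $\|\varphi\|_2=1$, and replace the $\xi_j$ by $\Pi\xi_j$ one at a time. This gives $N-1$ terms $\mathbb E[p_i\Psi]$, with $a$ uniform and
$$\Psi=\varphi(a_i)\delta_j(a_j)\prod_{l\ne i,j}\zeta_l(a_l),\qquad\zeta_l\in\{\xi_l,\Pi\xi_l\}.$$
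Here $\|\Psi\|_2\le(2D)^{N-2}\|\delta_j\|_2$. Expand over sets $I$ of ordered pairs:
$$p_i=\sum_I\hat p_I(b)\prod_{\sigma\in I}(e_\sigma-\theta),\qquad|\hat p_I|\le2^{|I|}D.$$

If no pair in $I$ involves $j$, the corresponding term vanishes on averaging over the label of $j$. Otherwise pick $\sigma\in I$, and fix all variables except its two coordinates $x,x'$. Different agents hold these coordinates, so $\Psi$ has the form $f(x)g(x')$. No other bit depends on them. Lemma 4.4(3), followed by Jensen's inequality in the remaining variables, bounds the term by $2^{|I|}Dq^{-n/2}\|\Psi\|_2$. Summing over $I$ and $j$ and using (6) proves (7).

By claim 1, $F_i(\iota(\bar\rho))$ is fixed by $\Pi$. So (7) gives $\|(1-\Pi)F_i(\rho)\|_2\le\epsilon\max_j\|\delta_j\|_2$. By (A), all densities are at most $2D$ once $\tau\ge\log\max_i|\mathcal A_i|$. From then on, each step of (2) multiplies $\max_j\|\delta_j\|_2$ by at most $1-(1-\epsilon)\alpha_t$. Under (3), this quantity decays at rate at least $1-\epsilon$. This proves claim 2.

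**Step 4: the reward received.** We have $0\le\Phi-W\le\log D$, and $\Phi=W$ unless some $S_j$ equals one. With one label fixed and the others uniform, this has probability at most $N\theta^{N-1}\le Nq^{-2}$. Claim 3 follows from (6). □

## 5 Variational Team Game: Realization

In this section, we use emulation to produce specific behaviors, and we extend it to pairwise rewards and to several predictions. Table 1 compares the three emulation results.

Table 1: Emulation by team games.

| Result | Setting | Common reward | Accuracy | Initial models |
|---|---|---|---|---|
| Theorem 4.3 | $N\ge3$, $k=1$ | general | exact | all |
| Theorem 5.3 | $k(N-1)\ge2$ | pairwise | within $\epsilon$ | nearly uniform labels |
| Theorem 5.5 | $N\ge3$, any $k$ | general, $e^{O(k)}$ labels | within $\epsilon$ | all |

### 5.1 Emulation for polynomial flows

Let $\mathcal Z\subset\mathbb R^m$ be compact and convex, with nonempty interior. Call a vector field $f$ *inward* if, for some $\lambda>0$, the map $z\mapsto z+\lambda f(z)$ sends $\mathcal Z$ into its interior. On a ball, this holds whenever $f$ points strictly inward along the boundary.

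**Theorem 5.1.** *Let $f$ be an inward polynomial field and $N\ge3$. There are a team game, a linear map $Z:\Delta(\mathcal A_1)\to\mathbb R^m$ and constants $c,c'>0$ such that:*

1. *Along every solution of (3), $z=Z(\rho_1)$ satisfies $\dot z=cf(z)+O(e^{-c't})$.*
2. *Every solution $z:\mathbb R\to\mathcal Z$ of $\dot z=cf(z)$ equals $Z(\rho_1(t))$ for all $t\ge0$, for some solution of (3).*

Appendix A.1 contains the proof. The Lorenz field with parameters $\sigma,r,\beta>0$ is inward on large balls centered at $(0,0,\sigma+r)$. Hence one three-agent team game reproduces every orbit of its attractor exactly, after a constant change of time scale.

Nonconvergence also occurs when agents learn their models from observed actions.

**Corollary 5.2.** *There is a three-agent team game in which, under (4) and from every initial model, almost surely neither the opponent models $\rho^t$ nor the executed policies $F(\rho^t)$ converge.*

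Appendix A.2 contains the proof. Thus Theorem 5.8 of [19], read as a statement about executed policies, needs a further assumption on the game or the opponent model. We make no claim about the particular reward-fitting model in Section 5.1.2 of [19].

### 5.2 Emulation for pairwise rewards

The bonuses in (5) involve at least three agents. A different construction needs only that each agent see two independent predicted actions.

Let $K_i$ be any strictly positive probability kernel from $\prod_{j\ne i}\mathcal B_j^k$ to $\mathcal B_i$. Write $K_i(y)$ for its average under independent samples from $y$. This includes the response (1) of any general-sum game.

**Theorem 5.3.** *Suppose that $k(N-1)\ge2$, and let $\epsilon>0$. There are a labeled extension with a pairwise common reward and a convex neighborhood $\mathcal U$ of $\iota(Y)$ in $X$ such that $F(\mathcal U)\subset\mathcal U$ and*
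$$\|\overline{F(\rho)}-K(\bar\rho)\|\le\epsilon\qquad\text{for all }\rho\in\mathcal U.$$

**Corollary 5.4.** *The flow (3) converges from every initial model in every team game if and only if $(N,k)=(2,1)$. In all other cases, some pairwise team game has a nonempty open set of initial models whose limit sets contain no rest point.*

Both results are proved in Appendix A.3. A strict Lyapunov function would force limit sets to consist of rest points. Hence no corrected potential or free energy can play that role for all team games.

### 5.3 Emulation for many predictions

For a fixed game, (1) tends to the ordinary logit response as $k\to\infty$. The next results determine how large $k$ must be relative to the size of the game.

**Theorem 5.5.** *Let $N\ge3$, $k\ge1$, $h\ge1$ and $\epsilon\in(0,1)$. Every game with $|u^i|\le h$ has a labeled extension with a common reward $\Phi$ and $(Nh/\epsilon)^{O(Nk)}$ labels in which every trajectory eventually satisfies*
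$$\|\overline{F^\Phi(\rho^t)}-F^u(\bar\rho^t)\|\le\epsilon.$$

**Theorem 5.6.** *Consider team games with rewards in $[0,R]$ and at most $A$ actions per agent.*

1. *Every solution of (3) satisfies*
$$\limsup_{T\to\infty}\frac1T\int_0^T\mathrm{Gap}(\rho(t))\,dt\le N\Big(\log A+R\sqrt{\frac{\log A}{2k}}\Big).$$
2. *There is an absolute constant $C$ such that, for every $k$ and all sufficiently large $R$, some three-agent game with $A\le e^{Ck}$ has $\mathrm{Gap}(\rho^t)\ge R/20$ eventually on every trajectory.*

Appendix A.4 contains both proofs. The first claim of Theorem 5.6 is a standard concentration argument. Together with the second, it places the transition at $k$ of order $\log A$.

## 6 Conclusion

We have shown that a common reward does not restrict the dynamics of three or more agents who respond to sampled predictions. Their team games contain exact, globally attracting copies of all finite general-sum games. Convergence is guaranteed only for two agents with one prediction, and logarithmically many predictions restore an approximate Nash guarantee.

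Our label sets are large, and the pairwise emulation is approximate and local. We do not know the smallest team game that cycles, or whether pairwise emulation can always be made global.

## A Proof

### A.1 Proof of Theorem 5.1

For a symmetric kernel $K:\mathcal B\times\mathcal B\to\Delta(\mathcal B)$, extended bilinearly, consider the two systems
$$\dot y_i=K(y_j,y_l)-y_i+\varepsilon_i(t),\qquad\{i,j,l\}=\{1,2,3\},\tag{8}$$
$$\dot y_i=K(y_j,y_j)-y_i+\varepsilon_i(t),\qquad\{i,j\}=\{1,2\}.\tag{9}$$
Solutions are understood to have $y_i\in\Delta(\mathcal B)$.

**Lemma A.1.** *Let $f$ be an inward polynomial field. There are a finite set $\mathcal B$, a strictly positive symmetric kernel $K$, a linear map $Z$, constants $c,c',C>0$ and a continuous function $\delta(y)\ge0$ with the following properties.*

*(a) Along every solution of (8) or (9), $z=Z(y_1)$ satisfies $|\dot z-cf(z)|\le CE(t)$, where*
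$$E(t)=e^{-c't}\delta(y(0))+\sup_{0\le s\le t}e^{-c'(t-s)}\|\varepsilon(s)\|.$$

*(b) For every solution $z:\mathbb R\to\mathcal Z$ of $\dot z=cf(z)$, there is a profile $y$ with $Z(y_1)=z(0)$ and $\delta(y)=0$.*

*(c) At every rest point of (8) with $\varepsilon=0$, we have $f(z)=0$, and the spectrum of the Jacobian contains that of $c\,Df(z)$.*

*Proof.* We will use the fact that a relative interior point of a polytope is the barycenter of a strictly positive law on its vertices.

**Encoding the polynomial.** Let $g(z)=z+\lambda f(z)$. By continuity, there is a polytope $\mathcal Z'\supset\mathcal Z$ that $g$ maps into its own interior. Let $\mathcal C$ be its vertex set.

For $J\ge\max(1,\deg g)$, define $\tilde g(v_1,\dots,v_J)$ on $\mathcal C^J$ as the U-statistic of $g$. That is, replace each monomial $z_{p_1}\cdots z_{p_r}$ by the average of $(v_{s_1})_{p_1}\cdots(v_{s_r})_{p_r}$ over distinct indices $s_1,\dots,s_r$. If $\omega\in\Delta(\mathcal C)$ has barycenter $z$, then $\mathbb E_{\omega^{\otimes J}}\tilde g=g(z)$.

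Uniformly in $v$, we have $\tilde g(v)=g(\frac1J\sum_sv_s)+O(1/J)$. Fix $J$ so large that $\tilde g$ takes values in the interior of $\mathcal Z'$. Choose strictly positive laws $\kappa(\cdot\mid v)$ on $\mathcal C$ with barycenter $\tilde g(v)$.

Let $\Omega=\Delta(\mathcal C^J)$, and let $\kappa\nu$ be the average of $\kappa(\cdot\mid v)$ under $\nu\in\Omega$. Define $\mathcal R(\mu,\nu)$ as the law obtained by drawing a tuple from $\mu$ and replacing a uniformly chosen entry by an independent draw from $\kappa\nu$. This map is bilinear and is 1-Lipschitz in each argument. Put
$$G(\mu,\nu)=\tfrac14\big(\mu+\nu+\mathcal R(\mu,\nu)+\mathcal R(\nu,\mu)\big).$$

**Making the kernel positive.** Define polytopes $\Omega_0=\Omega$ and $\Omega_{s+1}=\mathrm{conv}\,\mathcal R(\Omega_s,\Omega)$. With positive probability, $J$ replacements touch every entry. Hence $\Omega_J$ lies in the relative interior of $\Omega_0$.

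The Minkowski average $\Omega'=\frac1J(\Omega_0+\dots+\Omega_{J-1})$ is a polytope of full dimension in $\Omega$. It satisfies
$$\mathcal R(\Omega',\Omega)\subset\tfrac1J(\Omega_J+\Omega_1+\dots+\Omega_{J-1})\subset\mathrm{relint}\,\Omega'.$$
Thus $G(\Omega',\Omega')\subset\mathrm{relint}\,\Omega'$. Let $\mathcal B$ be the vertex set of $\Omega'$. Choose $K(b,b')$, symmetrically, as a strictly positive law on $\mathcal B$ with barycenter $G(b,b')$.

Write $\mu_i\in\Omega'$ for the barycenter of $y_i$. Then the $\mu_i$ solve (8) or (9) with $G$ in place of $K$ and with errors no larger than before. Let $Z(y_i)$ be the mean of the first entry under $\mu_i$, and set
$$\delta(y)=\min_{\omega\in\Delta(\mathcal C)}\max_i\|\mu_i-\omega^{\otimes J}\|,\qquad c=\frac{\lambda}{2J},\qquad c'=\frac1{4J}.$$

**Proof of (a).** For $s\le t$ we have $E(s)\le e^{c'(t-s)}E(t)$. Therefore
$$\int_0^te^{-2c'(t-s)}E(s)\,ds\le E(t)/c'.\tag{10}$$

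Consider a difference $w=\mu_i-\mu_j$. Apart from the errors, $\dot w$ equals $-\frac54w$ plus a term of norm at most $\frac12\|w\|$ in (8). In (9), it equals $-\frac32w$ plus a term of norm at most $\|w\|$. In both cases $w$ contracts at rate at least $\frac12\ge2c'$, so (10) gives $\|w\|=O(E)$. Hence
$$\dot\mu_1=\tfrac12(\mathcal R(\mu_1,\mu_1)-\mu_1)+O(E).\tag{11}$$

The linear equation $\dot\nu=\frac12(\mathcal R(\nu,\mu_1(t))-\nu)$ describes a Markov chain in which each entry is independently redrawn from $\kappa\mu_1(t)$ at rate $1/(2J)$. It preserves laws of the form $\omega^{\otimes J}$. Two coupled copies agree once every entry has been redrawn. So over time $s$, the equation shrinks vectors of total mass zero by a factor at most $Je^{-2c's}$.

Start this equation at the product law attaining $\delta(y(0))$. Variation of constants, (10) and (11) give $\|\mu_1-\omega(t)^{\otimes J}\|=O(E)$. It follows that $\mathbb E_{\mu_1}\tilde g=g(z)+O(E)$. Taking the mean of the first entry in (11),
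$$\dot z=\tfrac1{2J}(\mathbb E_{\mu_1}\tilde g-z)+O(E)=cf(z)+O(E).$$

**Proof of (b).** The equation
$$\dot\omega=\tfrac1{2J}(\kappa\,\omega^{\otimes J}-\omega)\tag{12}$$
preserves $\Delta(\mathcal C)$, and the barycenter of $\omega$ solves $\dot z=cf(z)$. Start (12) at time $-T$ with barycenter $z(-T)$, and let $T\to\infty$ along a subsequence. By compactness, this gives a solution on all of $\mathbb R$ with barycenter $z(t)$.

The law $\mu=\omega^{\otimes J}$ solves (11) without error, so
$$\mu(t)=\int_0^\infty\tfrac12e^{-s/2}\,\mathcal R(\mu(t-s),\mu(t-s))\,ds.$$
By induction on $j$, we get $\mu(t)\in\Omega_j$ for all $t$ and $j$. Hence $\mu(0)\in\Omega'$. Choose every $y_i$ with barycenter $\mu(0)$.

**Proof of (c).** Apply the proof of (a) to a constant solution, for which $E(t)\to0$. It shows that $f(z)=0$ and that all $\mu_i$ equal one product law $\omega^{\otimes J}$. The first marginal of (11) shows that $\omega$ is a rest point of (12).

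The system $\dot z=cf(z)$ is a surjective linear image of (12). System (12) embeds in the $\mu$-system through the immersion $\omega\mapsto(\omega^{\otimes J})_i$. The $\mu$-system is a surjective linear image of the $y$-system, on their affine hulls. Each of these relations passes the eigenvalues of the smaller Jacobian to the larger one. □

To prove Theorem 5.1, set $u^i(b)=\log K(b_j,b_l)(b_i)$ for $\{i,j,l\}=\{1,2,3\}$. Give any further agents one base action. Apply Theorem 4.3 with $\epsilon=1/2$ and $W=0$.

Since $F^\Phi$ is Lipschitz, $\bar\rho$ solves (8) with $\|\varepsilon(t)\|=O(e^{-t/2})$. Lemma A.1(a) gives claim 1 for the linear map $\rho_1\mapsto Z(\bar\rho_1)$. For claim 2, start at $\iota(y)$ with $y$ from (b). Then $E\equiv0$, and the claim follows from uniqueness of solutions. □

### A.2 Proof of Corollary 5.2

Let $z^\perp$ be the rotation of $z\in\mathbb R^2$ by a right angle, and take
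$$f(z)=(1-|z|^2)z+z^\perp.\tag{13}$$
This field is inward on the disk of radius 2. Its only zero is the origin, where both eigenvalues have real part 1. By Lemma A.1(c), every rest point of the unperturbed system (8) has an eigenvalue with positive real part.

Add a small constant vector $v_i$ of total mass zero to the kernel of agent $i$. The kernels remain positive, and the vector field changes by the constant $v$. By Sard's theorem, for almost every $v$ all rest points are nondegenerate, and hence finite in number. For small $v$ they all remain unstable, by compactness and continuity of eigenvalues.

Apply Theorem 4.3 to the logarithms of these kernels. The resulting team game has finitely many rest points, all in the invariant set $\iota(Y)$. Each has an eigenvalue with positive real part.

We use Pemantle's theorem [16, Theorem 1] in the following form. Suppose that $x_{t+1}=x_t+\frac1{t+1}(\mathcal V(x_t)+\xi_t)$ in an affine space, where $\mathcal V$ is $C^2$ and the $\xi_t$ are uniformly bounded martingale differences. Suppose that the conditional expectation of $\langle\xi_t,w\rangle^+$ is bounded below by a positive constant, uniformly over $t$ and unit tangent vectors $w$. If $\mathcal V(p)=0$ and $D\mathcal V(p)$ has an eigenvalue with positive real part, then $\Pr(x_t\to p)=0$.

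Rule (4) satisfies these hypotheses, because every joint action has probability bounded away from zero. So almost surely $\rho^t$ converges to no rest point.

Finally, the martingale strong law gives $\rho^t-\frac1t\sum_{s<t}F(\rho^s)\to0$ almost surely. If either $\rho^t$ or $F(\rho^t)$ converged, both would converge to a rest point. □

### A.3 Proof of Theorem 5.3 and Corollary 5.4

Put $d=k(N-1)\ge2$. Agent $i$ has $d$ *slots* $(j,s)$, where $j\ne i$ and $1\le s\le k$. Its label contains a *name* in $\{1,\dots,n\}$. For each slot $(j,s)$, the label also contains a *parent name*, a list of $d$ *grandparent names*, and a recorded action $\hat b_{j,s}\in\mathcal B_j$. All names come from the same alphabet.

Say that $a_i$ *cites* $a_j$ if some slot $(j,s)$ of $a_i$ holds, respectively, the name, the list of parent names, and the base action of $a_j$. Two actions are *linked* if either cites the other. Define
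$$\phi_i(a_i)=\log K_i(b_i\mid\hat b),\qquad\phi_{ij}(a_i,a_j)=M\cdot\mathbf 1[a_i,a_j\text{ are linked}].$$
Given its $d$ predicted actions, agent $i$ gives $a_i$ a weight proportional to $K_i(b_i\mid\hat b)e^{M\nu/k}$, where $\nu$ is the number of predicted actions linked to $a_i$.

Let $\mathcal E$ be the event that no symbol of the alphabet occurs in two different predicted actions. We claim that on $\mathcal E$, an action $a_i$ linked to all of them must cite all of them. Suppose instead that a predicted action $a'$ cites $a_i$. Then $a'$ contains the name and all parent names of $a_i$. Since $d\ge2$, there is a second predicted action $a''$. If $a''$ cites $a_i$, it contains the name of $a_i$. If $a_i$ cites $a''$, the name of $a''$ is a parent name of $a_i$. Both cases contradict $\mathcal E$.

On $\mathcal E$ the predicted names are distinct, so citing all predicted actions fills every slot. As $M\to\infty$, the response on $\mathcal E$ therefore tends to the following *ideal response*:

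1. Choose a uniform name.
2. Place the $k$ predicted actions of each agent $j$ in the slots $(j,\cdot)$, in a uniformly random order.
3. Draw $b_i\sim K_i(\cdot\mid\hat b)$.

This rule is also defined outside $\mathcal E$. Let $F_i^\circ(\rho)$ be its average. By exchangeability, its base marginal is $K_i(\bar\rho)$. For fixed $n$, we have
$$\|F_i(\rho)-F_i^\circ(\rho)\|\le2\Pr(\mathcal E^c)+o(1)\qquad(M\to\infty),$$
uniformly in $\rho$.

Let $\mathcal U$ consist of the models under which each name, parent name and grandparent name has a marginal within $\beta$, $2\beta$ and $3\beta$ of uniform, respectively. This is a convex neighborhood of $\iota(Y)$. Two independent symbols with such laws $p,p'$ agree with probability
$$\frac1n+\sum_x\Big(p(x)-\frac1n\Big)\Big(p'(x)-\frac1n\Big)\le\frac1n+9\beta^2.$$
Each label has $1+d+d^2$ symbols, so on $\mathcal U$,
$$\Pr(\mathcal E^c)\le d^2(1+d+d^2)^2(1/n+9\beta^2).$$
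Choose $\beta\le\epsilon$ small, then $n$ large, then $M$ large, so that $\|F-F^\circ\|\le\beta$ on $\mathcal U$.

Under $F_i^\circ(\rho)$ the name is uniform. Each parent name has the law of a name under some $\rho_j$, and each grandparent name has the law of a parent name. Their distances from uniform are at most $0$, $\beta$ and $2\beta$. Hence $F(\mathcal U)\subset\mathcal U$, which proves Theorem 5.3.

For Corollary 5.4, Proposition 4.1 covers $(N,k)=(2,1)$. In the other cases, take the kernel of Lemma A.1 for the field (13).

- If $N\ge3$, agents $1,2,3$ apply it to one predicted action of each of the other two. Any further agents have one base action.
- If $N=2$, each agent applies it to its first two predictions.

Apply Theorem 5.3. The set $\mathcal U$ is forward invariant, and in it $\bar\rho$ solves (8) or (9) with $\|\varepsilon\|\le\epsilon$.

The unit circle is a periodic orbit of (13). Let $y$ be the corresponding profile from Lemma A.1(b). For small $\epsilon$ and all initial models near $\iota(y)$, part (a) gives $|\dot z-cf(z)|\le c/4$ for all $t\ge0$.

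The radial component of $f$ is $3/8$ at $|z|=1/2$ and $-15/8$ at $|z|=3/2$. So $z$ stays in the annulus between these circles, where its tangential speed is at least $c/4$. This bound passes to the limit set, which therefore contains no rest point. □

### A.4 Proof of Theorems 5.5 and 5.6

Use the labels and bits (5) with $n=2k+6$. For any $W$ with $|W|\le h$, define
$$\Phi=W+\sum_iS_iv_i,\qquad v_i=M+u^i-W,\qquad M=2h+k\log\big(q(2q^k)^{N-1}\big).$$
Note that $v_i\ge M-2h>0$.

**Labels stay spread out.** Fix the predictions, and condition a response on everything except one label coordinate. The weight of that coordinate is nondecreasing in its $k$ adjacency bits. So it is maximal on the common neighbors of $k$ points. By Lemma 4.4(2), the coordinate has density at most $2q^k$.

By (A), on every trajectory each coordinate eventually has density at most $4q^k$. The squared $L^2$ norm of this density has the same bound. Lemma 4.4(3) then gives
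$$\Pr_\rho(e_{ij}=1)\le1/q+4q^{k-n/2}\le2/q.\tag{14}$$

**The base response.** Fix the predictions of agent $i$. Use superscripts $s$ for values at the $s$-th prediction and hats for averages over the $k$ predictions. Averaging the softmax weight over the label gives $e^{\hat W}Z_{\rm out}Z_{\rm in}$, where
$$Z_{\rm out}=\mathbb E\exp\Big(\frac1k\sum_sS_i^sv_i^s\Big),\qquad Z_{\rm in}=\mathbb E\exp\Big(\frac1k\sum_s\sum_{j\ne i}e_{ji}^sC_{ji}^sv_j^s\Big).$$
The first expectation is over the coordinates $x_{ij}$ and the second is over the coordinates $x'_{ji}$.

Let $\vartheta$ be the probability that all $S_i^s$ equal one. It does not depend on $b_i$, and $\vartheta\ge(2q^k)^{-(N-1)}$. Missing any prediction lowers the exponent by at least $(M-2h)/k$. Hence
$$\vartheta\le Z_{\rm out}e^{-\hat v_i}\le\vartheta(1+1/q).$$
Changing $b_i$ changes $\log Z_{\rm in}$ by at most $4h\Lambda$, where $\Lambda=\frac1k\sum_s\sum_{j\ne i}C_{ji}^s$. So the base action has law
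$$\mathrm{softmax}(\hat u^i+\psi),\qquad\max\psi-\min\psi\le4h\Lambda+1/q.\tag{15}$$
By (14), eventually $\mathbb E\Lambda\le2(N-1)/q$.

Adding $\psi$ moves a softmax by at most $\max\psi-\min\psi$ in $\ell_1$. The error in Theorem 5.5 is therefore eventually at most $(8hN+1)/q$. Take a prime $q$ of order $Nh/\epsilon$ for which this is at most $\epsilon$. Since $|\mathcal L|\le q^{2(N-1)(2k+6)}$, Theorem 5.5 follows.

**Theorem 5.6(2).** Take $N=3$, $\mathcal B_i=\{0,1\}$, $u^i=-hb_i$ and $W=hb_1$. Fix $q=1009$, so that $A\le e^{Ck}$. For large $h$ we have $M\le3h$, and hence $0\le v_i\le3h$ and $0\le\Phi\le R:=10h$.

By Markov's inequality, eventually $\Pr(\Lambda>1/8)\le32/q$. When $\Lambda\le1/8$, (15) gives $b_1=1$ probability at most $e^{1-h/2}$. By (A), for large $h$ every trajectory eventually has $\Pr_\rho(b_1=1)\le1/10$. Together with (14), this gives
$$\Phi(\rho)\le h/10+18h/q\le h/2.$$
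Any action with $b_1=1$ earns at least $h$. Thus $\mathrm{Gap}(\rho)\ge h/2=R/20$.

**Theorem 5.6(1).** The mean of a vector under its own softmax is at least its maximum minus $\log A$. By Hoeffding's lemma,
$$\mathbb E\max_{a_i}\big(\hat\Phi(a_i)-\Phi(a_i,\rho_{-i})\big)\le R\sqrt{\log A/(2k)}.$$
Also $\mathbb E\max\hat\Phi\ge\max\mathbb E\hat\Phi$. With $\beta=\log A+R\sqrt{\log A/(2k)}$, these facts give
$$\Phi(F_i(\rho),\rho_{-i})\ge\max_{a_i}\Phi(a_i,\rho_{-i})-\beta.$$
Along (3), it follows that
$$\frac{d}{dt}\Phi(\rho)=\sum_i\big(\Phi(F_i(\rho),\rho_{-i})-\Phi(\rho)\big)\ge\mathrm{Gap}(\rho)-N\beta.$$
Integrating over $[0,T]$ and using $0\le\Phi\le R$ completes the proof. □
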